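# A MULTILEVEL METHOD OF NEARLY LINEAR COMPLEXITY FOR FINITE ELEMENT APPROXIMATIONS OF BOX CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that discretized linear-quadratic elliptic control problems with box constraints can be solved in nearly linear time, uniformly in the regularization parameter $\alpha$. The state equation has Lipschitz diffusion coefficients and is discretized by linear elements on an arbitrary shape regular mesh with $N$ elements, in two or three dimensions. A deterministic algorithm returns an admissible control whose cost is within $\varepsilon$ of the discrete minimum. It uses $O(N\log^{c}(2/(\varepsilon h_{\min})))$ operations in exact arithmetic, where $c$ is large but depends only on the dimension. This holds for all $0\le\alpha\le1$ for mass lumped controls, and for $h^4\le\alpha\le1$ for piecewise constant and variationally discretized controls. Neither a coarse mesh condition nor an assumption on the active set is needed. Every optimization step is computed in a space of polylogarithmic dimension, which is corrected locally as the iteration proceeds.

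**Keywords:** Optimal control problems, elliptic equation, control constraints, multilevel method, interior point method, computational complexity

**Subject Classification:** 49M41, 65N30, 65N55, 65Y20, 90C51

## 1. Introduction

An elliptic boundary value problem (BVP for short) with $N$ unknowns can be solved by multigrid at a cost proportional to $N$. A central aim of PDE-constrained optimization is to solve optimal control problems (OCPs for short) at a comparable cost, see [5]. Since the regularization parameter $\alpha$ is often small, the cost should not deteriorate as $\alpha\to0$. Without inequality constraints, this is achieved by robust multigrid methods such as [22].

For control constraints, Gong, Xie and Yan [12, 13] proposed the multilevel correction method. It solves only linear BVPs on the fine meshes, and it moves the optimization to a coarse space enriched by two functions. They point out two obstacles in [13, Remarks 3.2 and 3.3]. First, the analysis needs a coarse mesh which becomes finer as $\alpha$ decreases. Second, the constraints live on the fine mesh, so that every iteration for the small optimization problem still has to visit that mesh. This leads to the question studied here. Can the optimization be carried out in a very small space, without a pass over the fine mesh in each step, and at a total cost which does not depend on $\alpha$?

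The known complexity bounds do not give this. Accelerated gradient methods need about $\min(\alpha^{-1/2},\varepsilon^{-1/2})$ BVP solves. The mesh independence of semismooth Newton methods [15] is a local result for fixed $\alpha$. Preconditioners such as [11, 23] address the individual linear systems. Interior point methods converge independently of $\alpha$, but their analysis gives about $\sqrt N$ iterations [18], and thus the cost $N^{3/2}$ even with an optimal linear solver. Nearly linear algorithms exist for sign constrained quadratic programs with a graph Laplacian [7] and for linear programs of small treewidth [10]. Our problem is of fourth order, however, and finite element meshes have large treewidth. For linear programs with the separators of two- and three-dimensional meshes, the exponents in [9] are $3/2$ and $11/6$.

In this paper we answer the question affirmatively, up to logarithmic factors. We assume Lipschitz diffusion coefficients and allow any shape regular mesh, in particular adaptively refined ones. We compute an $\varepsilon$-optimal discrete control with
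$$O\Big(N\log^{c}\frac{2}{\varepsilon h_{\min}}\Big)$$
operations. For mass lumped controls this holds for all $\alpha\in[0,1]$. For piecewise constant controls, and for the variational discretization used in [13], it holds for $h^4\le\alpha\le1$. For smaller $\alpha$ these two schemes are solved up to an additional error $O(h^2)$ in the state. The precise statements are Corollary 4.3 and Theorem 5.2. We are not aware of an earlier bound of order $N^{1+o(1)}$ for these problems which is uniform in $\alpha$. The same algorithm treats nodal state constraints in place of control constraints, if the tracking term is lumped (Corollary 4.4). These are complexity results in exact arithmetic. The exponent $c$ is large, and we make no claim about practical performance.

The method replaces the enriched space of [13] by a hierarchy of local solution spaces. It rests on three facts. First, local solutions of the linearized optimality system lie close to a space of polylogarithmic dimension, whatever the active set looks like. Second, these spaces can be built from fine to coarse in such a way that a change in one equation affects only a bounded number of them on each level. Third, a suitable interior point iteration changes only $O(N)$ equations while it halves the barrier parameter, and the hierarchy locates these equations without scanning the mesh.

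Several ideas come from earlier work. Low rank approximation by Caccioppoli inequalities goes back to Bebendorf and Hackbusch [3]. We refer to [4] for nested bases, to [1] for graded meshes and to [2, 19] for optimal local spaces. Local updates of hierarchical factorizations appear in [20]. Delayed updates of interior point weights are due to Karmarkar [17], see also [8]. Iterates are stored implicitly on a tree in [10], and updates are charged to their $\ell^1$ variation in [6]. Our contribution is the rank estimate for the constrained optimality system, a dynamic solver with proved error bounds, and their combination with the optimization.

The paper is organized as follows. Section 2 introduces the discrete problems. Section 3 constructs the multilevel spaces and states the algorithm. Convergence and complexity are proved in Section 4, and Section 5 treats the variational discretization.

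Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron, scaled so that $\bar\Omega\subset(0,1)^d$ and $\operatorname{diam}\Omega<1$. We write $\|\cdot\|_B$ for the norm of $L^2(B)$ and omit $B=\Omega$. The Euclidean norm is denoted by $|\cdot|$. Functions in $H_0^1(\Omega)$ are extended by zero.

## 2. Finite element approximations of the optimal control problem

Let
$$a(y,v)=\int_\Omega (A\nabla y\cdot\nabla v+c_0yv)\,dx,$$
where $A\in W^{1,\infty}(\Omega)^{d\times d}$ is symmetric and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$. Let $Su\in H_0^1(\Omega)$ solve $a(Su,v)=(u,v)$ for all $v\in H_0^1(\Omega)$. For $y_d\in L^2(\Omega)$, $0\le\alpha\le1$ and constants $u_a<u_b$ we consider
$$\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}.\tag{2.1}$$

Let $\mathcal T_h$ be a conforming shape regular triangulation into $N$ closed simplices $T$ with diameters $h_T$. We set $h=\max h_T$ and $h_{\min}=\min h_T$. Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space, $\{\phi_\nu\}$ its nodal basis and $S_h$ the discrete solution operator. The variational discretization [16] of (2.1) reads
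$$\min_{u\in U_{ad}}\ J_h(u)=\frac12\|S_hu-y_d\|^2+\frac\alpha2\|u\|^2.\tag{2.2}$$
Any minimizer $u_h$ satisfies
$$\frac12\|S_h(v-u_h)\|^2+\frac\alpha2\|v-u_h\|^2\le J_h(v)-J_h(u_h)\qquad\forall v\in U_{ad}.\tag{2.3}$$

We first treat finitely many controls. For $j=1,\dots,n$ let an element $T_j$ and a point $\xi_j\in T_j$ be given, where each element occurs at most $n_0$ times. Given $f\in L^2(\Omega)$ and numbers $\alpha_j\ge0$, $c_j$ and $a_j<b_j$, we consider
$$\begin{aligned}&\min_{a_j\le q_j\le b_j}\ \mathcal J(q)=\frac12\|y-y_d\|^2+\sum_j\Big(\frac{\alpha_j}2q_j^2+c_jq_j\Big),\\&\text{where }y\in V_h,\quad a(y,v)=(f,v)+\sum_jq_jv(\xi_j)\quad\forall v\in V_h.\end{aligned}\tag{2.4}$$

**Assumption 2.1.** *For every $T\in\mathcal T_h$,*
$$\sum_{j:\ T_j=T,\ \xi_j\text{ is not a vertex}}\alpha_j^{-1}\le C_0h_T^{-4}|T|.$$

The two usual full discretizations of (2.1) have this form, with $q_j=\gamma_ju_j$, $\alpha_j=\alpha/\gamma_j$, $a_j=\gamma_ju_a$, $b_j=\gamma_ju_b$, $c_j=0$ and $f=0$.

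- For *mass lumped controls* (compare [21]), the $\xi_j$ are the interior vertices and $\gamma_j=\int_\Omega\phi_{\xi_j}\,dx$. Assumption 2.1 is void.
- For *piecewise constant controls*, the $\xi_j$ are the barycenters of the elements and $\gamma_j=|T_j|$. Assumption 2.1 holds with $C_0=1$ if $\alpha\ge h^4$.

Fix a tolerance $\varepsilon\in(0,1)$. Let $\Lambda\ge3$ be an upper bound for
$$n_0N,\quad h_{\min}^{-1},\quad\varepsilon^{-1},\quad\|y_d\|,\quad\|f\|,\quad\alpha_j,\quad|c_j|,\quad|a_j|,\quad|b_j|,\quad(b_j-a_j)^{-1}.$$
Generic constants $C$, also in exponents, depend only on $d$, the coefficients $A$ and $c_0$, the shape regularity and $C_0$. We count arithmetic operations, square roots and comparisons of real numbers. The stiffness matrix and the load vectors of $f$ and $y_d$ are part of the input.

Put $m=2n$. We introduce slacks $x\in\mathbb R^m$, with $q_j=a_j+x_j$, and multipliers $s\in\mathbb R^m$. The linear part of the optimality system is
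$$\begin{cases}a(y,\phi_\nu)=(f,\phi_\nu)+\sum_j(a_j+x_j)\phi_\nu(\xi_j)&\forall\nu,\\a(\phi_\nu,p)=(y-y_d,\phi_\nu)&\forall\nu,\\x_j+x_{n+j}=b_j-a_j&j=1,\dots,n,\\\alpha_j(a_j+x_j)+c_j+p(\xi_j)=s_j-s_{n+j}&j=1,\dots,n.\end{cases}\tag{2.5}$$
The left side of the last equation is $\partial_j\mathcal J(q)$. Let $x^*$ be the slacks of a minimizer. If (2.5) holds with $x,s\ge0$, convexity gives
$$\mathcal J(q)-\min\mathcal J\le s\cdot(x-x^*)\le s\cdot x.\tag{2.6}$$

Our algorithm replaces the complementarity conditions by linear equations which depend on a parameter $t$:
$$\frac{x_i}{\bar x_i}+\frac{s_i}{\bar s_i}=2+(t-t_i)\beta_i,\qquad i=1,\dots,m.\tag{2.7}$$
We call $\bar x_i,\bar s_i>0$ the *reference values*. Let $z=(y,p,x,s)$, with $y$ and $p$ represented by their nodal values. We write (2.5) and (2.7) as the square system
$$\mathbf Az=\mathbf f_0+t\mathbf f_1,\qquad\mathbf F=(\mathbf f_0,\mathbf f_1).\tag{2.8}$$
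It is called *admissible* if $\bar x_i^{\pm1}$, $\bar s_i^{\pm1}$, $|t_i|$ and $|\beta_i|$ are at most $\Lambda^{C_1}$. The constant $C_1$ is fixed in Section 4, and the constants in Lemma 2.2, Lemma 3.1 and Theorem 3.2 depend on it.

**Lemma 2.2.** *There is $M=\Lambda^C\ge13(d+1)N$ such that $\|\mathbf A\|,\|\mathbf A^{-1}\|,\|\mathbf F\|\le M$ for every admissible system.*

*Proof.* The entries of $\mathbf A$ and $\mathbf F$, and the norm of the inverse stiffness matrix, are bounded by $\Lambda^C$. We eliminate $y$, $p$, $x_{n+1},\dots,x_{2n}$ and $s$. This leaves a system for $x_1,\dots,x_n$ with the matrix $\nabla^2\mathcal J+\operatorname{diag}(D_j)$, where
$$D_j=\bar s_j/\bar x_j+\bar s_{n+j}/\bar x_{n+j}\ge\Lambda^{-2C_1}.\tag{2.9}$$
Since $\nabla^2\mathcal J$ is positive semidefinite, the bound for $\mathbf A^{-1}$ follows. □

## 3. Multilevel method for optimal control problems

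We assign a *location* to every unknown and every equation of (2.8), and a *reach* to every equation.

- The unknowns $y(\nu),p(\nu)$ and the two equations tested with $\phi_\nu$ are located at $\nu$. The reach is the largest diameter of an element containing $\nu$.
- The four unknowns and four equations which belong to the control $j$ are located at one fixed vertex of $T_j$. The reach is $h_{T_j}$.

An equation thus involves only unknowns whose distance from it is at most its reach.

By shape regularity, for $H\ge\rho$,
$$\text{at most }C(H/\rho)^d\text{ elements of diameter}\ge\rho\text{ meet a cube of side }H.\tag{3.1}$$
Indeed, each such element contains a ball of radius $\rho/C$ within distance $\rho$ of the cube.

Let $\ell_*$ be the least integer with $2^{-\ell_*}\le h_{\min}$. We use the tree of those half-open dyadic cubes $Q\subset[0,1)^d$ of side $2^{-\ell}$, $0\le\ell\le\ell_*$, which contain a vertex. Its root is $Q_0=[0,1)^d$. By (3.1), a leaf contains at most $Cn_0$ unknowns. The tree and its neighbor lists can be built with $CN\log^2\Lambda$ operations. We write $kQ$ for the concentric half-open cube with $k$ times the side length, $\mathbb R^Q$ for the space of unknowns located in $Q$, and $z|_Q$ for the restriction.

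The following lemma is the main use of ellipticity. The weights $D_j$ in it may vary by large powers of $\Lambda$ between neighboring controls.

**Lemma 3.1.** *Let (2.8) be admissible, let $Q$ be a cube of the tree and let $0<\tau<1$. Under Assumption 2.1 there is a subspace $Y_Q\subset\mathbb R^Q$ with $\dim Y_Q\le C\log^d(\Lambda/\tau)$ such that*
$$\operatorname{dist}(z|_Q,Y_Q)\le\tau|z|$$
*whenever all components of $\mathbf Az$ located in $2Q$ vanish.*

*Proof.* Let $\mathcal H$ be the space of all such $z$. For a control located in $2Q$, the homogeneous equations give
$$x_j=-x_{n+j}=-\omega_jp(\xi_j),\qquad\omega_j=(\alpha_j+D_j)^{-1},\qquad s_i=-\frac{\bar s_i}{\bar x_i}x_i\quad(i=j,n+j).\tag{3.2}$$

Let $H$ be the side of $Q$. Take integers $k\ge1$ and $\zeta\ge2$, and put $\rho=H/(2k+2)$. For $0\le i\le k$ let $B_i$ be the closed cube concentric with $Q$ of side $H+2(i+1)\rho$. Then $B_k$ is the closure of $2Q$. We divide $B_k$ into cells of side $\rho/\zeta^2$, so that each $B_i$ is a union of cells.

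Let $\mathcal H_0$ consist of those $z\in\mathcal H$ for which $p$ has mean zero on every cell, and $y=p=0$ on every element with $h_T>\rho/\zeta^2$ that meets $B_k$. By (3.1), its codimension in $\mathcal H$ is at most $C(\zeta^2k)^d$. For $z\in\mathcal H_0$ we define
$$X_i^2=\rho^2\Big(\|y\|_{B_i}^2+\sum_{\xi_j\in B_i}\omega_jp(\xi_j)^2\Big),\qquad G_i=\|\nabla p\|_{B_i}.$$
Poincaré's inequality on the cells gives
$$\|p\|_{B_i}\le C\zeta^{-2}\rho\,G_i.\tag{3.3}$$

Fix $i<k$. Choose a smooth function $0\le\chi\le1$ which equals one on $B_i$, is supported within distance $\rho/2$ of $B_i$, and satisfies $|\nabla\chi|\le C\rho^{-1}$ and $|\nabla^2\chi|\le C\rho^{-2}$. Let $I_h$ be the nodal interpolation and $e(v)=I_h(\chi v)-\chi v$. In the estimates below, only elements which meet $\operatorname{supp}\chi$ and satisfy $h_T\le\rho/\zeta^2$ contribute. They lie in the interior of $B_{i+1}$. Since $v\in V_h$ is affine on $T$, interpolation and inverse estimates give
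$$\begin{aligned}|T|^{1/2}\big(\|e(v)\|_{L^\infty(T)}+h_T\|\nabla e(v)\|_{L^\infty(T)}\big)&\le Ch_T^2\big(\rho^{-1}\|\nabla v\|_T+\rho^{-2}\|v\|_T\big)\\&\le Ch_T\rho^{-1}\|v\|_T.\end{aligned}\tag{3.4}$$

We test the adjoint equation with $I_h(\chi y)$ and the state equation with $I_h(\chi p)$. By (3.2) we obtain
$$\begin{aligned}(\chi y,y)+\sum_j\omega_j\chi(\xi_j)p(\xi_j)^2={}&\big[a(p,\chi y)-a(y,\chi p)\big]+a(p,e(y))-a(y,e(p))\\&-(y,e(y))-\sum_j\omega_jp(\xi_j)\,e(p)(\xi_j).\end{aligned}\tag{3.5}$$
An integration by parts shows that the bracket equals
$$\int_\Omega A\nabla\chi\cdot(y\nabla p-p\nabla y)\,dx=\int_\Omega y\big(2A\nabla\chi\cdot\nabla p+p\operatorname{div}(A\nabla\chi)\big)\,dx.$$
By (3.3) its modulus is at most $C\rho^{-2}X_{i+1}G_{i+1}$. The same bound holds for $a(p,e(y))$, by the second estimate in (3.4). It also holds for $a(y,e(p))$, by the first estimate in (3.4) and $\|\nabla y\|_T\le Ch_T^{-1}\|y\|_T$. Moreover, $|(y,e(y))|\le C\zeta^{-2}\rho^{-2}X_{i+1}^2$.

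In the last sum of (3.5), $e(p)$ vanishes at the vertices. For the other points we use $\omega_j\le\alpha_j^{-1}$, Assumption 2.1, (3.4) and (3.3), and get
$$\sum_j\omega_j\,e(p)(\xi_j)^2\le C\rho^{-2}G_{i+1}^2.$$
By the Cauchy–Schwarz inequality, that sum is also bounded by $C\rho^{-2}X_{i+1}G_{i+1}$. Therefore
$$X_i^2\le CX_{i+1}G_{i+1}+C\zeta^{-2}X_{i+1}^2.\tag{3.6}$$

Next we test the adjoint equation with $I_h(\chi p)$. Using (3.3) and (3.4) we find
$$G_i^2\le C\|p\|_{B_{i+1}}\big(\|y\|_{B_{i+1}}+\rho^{-1}G_{i+1}\big)\le C\zeta^{-2}G_{i+1}(X_{i+1}+G_{i+1}).\tag{3.7}$$
For $\mathcal E_i=X_i^2+\zeta^2G_i^2$, the estimates (3.6) and (3.7) give $\mathcal E_i\le C\zeta^{-1}\mathcal E_{i+1}$, with $C$ independent of $\zeta$ and $k$. We fix $\zeta$ so that $\mathcal E_i\le\frac12\mathcal E_{i+1}$.

An element which meets $Q$ either lies in $B_0$ or has $y=p=0$. Hence (3.2), (3.3) and inverse estimates give
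$$\big|z|_Q\big|^2\le\Lambda^Ck^2\mathcal E_0\le\Lambda^Ck^22^{-k}\mathcal E_k\le\Lambda^{C}k^22^{-k}|z|^2\qquad\forall z\in\mathcal H_0.$$
This is at most $\tau^2|z|^2$ for some $k\le C\log(\Lambda/\tau)$. We take for $Y_Q$ the restriction to $Q$ of the orthogonal complement of $\mathcal H_0$ in $\mathcal H$. □

We now construct computable nested spaces $U_Q\subset\mathbb R^Q$. For a leaf we set $U_Q=\mathbb R^Q$. For any other cube, $U_Q$ will be a subspace of the sum of the spaces of its children. We use the seminorms
$$|z|_*^2=\sum_i\Big(\frac{x_i^2}{\bar x_i^2}+\frac{s_i^2}{\bar s_i^2}\Big),\qquad|z|_{*,1}=\sum_i\Big(\frac{|x_i|}{\bar x_i}+\frac{|s_i|}{\bar s_i}\Big).$$
For $\sigma\in\mathbb R^2$, let $E_Q(z,\sigma)$ be the sum of squares of those components of $\mathbf Az-\mathbf F\sigma$ which are located in $Q$ and whose reach is at most the side of $Q$. It depends on $z$ only through $z|_{3Q}$. At the root we have $E_{Q_0}(z,\sigma)=|\mathbf Az-\mathbf F\sigma|^2$.

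The *data* of a cube $Q$ are:

(a) an orthonormal basis of $U_Q$, expressed in the bases of the children;

(b) the matrix of $E_Q$ on $\big(\bigoplus_{Q'\subset3Q}U_{Q'}\big)\times\mathbb R^2$, where $Q'$ has the level of $Q$;

(c) the matrix of $|\cdot|_*^2$ on $U_Q$.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $\tau_0=\Lambda^{-C_2}$ with $C_2>0$. There are an integer $r\le C(n_0+\log^{2d}\Lambda)$ and a deterministic construction of spaces with $\dim U_Q\le r$ which has the following properties for every admissible system. Here $C$ also depends on $C_2$.*

*(i) For $k=0,1$, the minimizer $z^{(k)}$ of $|\mathbf Az-\mathbf f_k|$ over $U_{Q_0}$ satisfies $|\mathbf Az^{(k)}-\mathbf f_k|\le M\tau_0$.*

*(ii) Proceeding from the leaves to the root, the data of one cube are computed with $Cr^4\log^2\Lambda$ operations.*

*(iii) The data of $Q$ depend only on the equations located in $9Q$. Thus a change in one equation affects at most $9^d$ cubes on each level.*

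*Proof.* Put $\tau_\ell=M^{-6\ell}\tau_0$. Note that $\log(\Lambda/\tau_\ell)\le C\log^2\Lambda$.

*Construction.* Let $Q$ have level $\ell<\ell_*$, write $\tau=\tau_{\ell+1}$, and let $R$ denote cubes of level $\ell+1$. On $\big(\bigoplus_{R\subset3Q}U_R\big)\times\mathbb R^2$ we define the Hilbert norm
$$|||(z,\sigma)|||^2=|z|^2+|\sigma|^2+\tau^{-2}\sum_{R\subset2Q}E_R(z,\sigma).$$
Its matrix is known from level $\ell+1$, because $R\subset2Q$ implies $3R\subset3Q$. Consider the contraction $\mathbf B(z,\sigma)=z|_Q$.

Let $|||(z,\sigma)|||\le1$ and extend $z$ by zero. Write the part of $\mathbf Az-\mathbf F\sigma$ located in $2Q$ as $e+e'$, where $e$ consists of the components counted in the forms $E_R$. Then $|e|\le\tau$ and $|e+e'|\le2M$. By (3.1), $e'$ is supported on a fixed set of at most $Cn_0$ components. The vector
$$z-\mathbf A^{-1}(\mathbf F\sigma+e')-\mathbf A^{-1}e$$
has norm at most $4M^2$, and Lemma 3.1 applies to it. Hence $z|_Q$ lies within $5M^2\tau$ of a fixed space of dimension at most $\dim Y_Q+2+Cn_0$. We choose $r\ge n_0$ to bound this number and the dimensions of the leaf spaces. Then the $(r+1)$-st singular value of $\mathbf B$ is at most $5M^2\tau$.

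The matrix $\mathbf B\mathbf B^*$ has order at most $2^dr$. We apply the classical Jacobi eigenvalue iteration to it until the off-diagonal part has Frobenius norm at most $\tau^2$. We keep the $r$ basis vectors with the largest diagonal entries, or all of them if there are fewer. Their span is $U_Q$. By Weyl's inequality, the discarded diagonal block has norm at most $25M^4\tau^2+2\tau^2$. Thus
$$\operatorname{dist}(z|_Q,U_Q)\le6M^2\tau\,|||(z,\sigma)|||.\tag{3.8}$$

*Proof of (i).* Let $|\sigma|\le1$ and $z^\sigma=\mathbf A^{-1}\mathbf F\sigma$. Let $\Pi_\ell$ be the orthogonal projection onto the sum of the spaces of level $\ell$. We claim that $|z^\sigma-\Pi_\ell z^\sigma|\le\tau_\ell$.

This is trivial for $\ell=\ell_*$. Suppose that it holds on level $\ell+1$, and put $z=(\Pi_{\ell+1}z^\sigma)|_{3Q}$. Then $|z|\le M^2$ and $\sum_{R\subset2Q}E_R(z,\sigma)\le M^2\tau^2$, so that $|||(z,\sigma)|||\le2M^2$. By (3.8),
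$$\operatorname{dist}(z^\sigma|_Q,U_Q)\le\tau+12M^4\tau\le M^5\tau.$$
There are at most $M$ cubes on each level, and the claim follows. For $\ell=0$ it gives (i).

*Proof of (ii).* On each level we first compute (a), and then (b) and (c). The Jacobi iteration needs $Cr^2\log(r/\tau)$ rotations, each of cost $Cr^2$. The matrix (c) is obtained from those of the children by a change of basis.

The form $E_Q$ is the sum of the forms of the children and of at most $Cn_0$ further squares, by (3.1). These squares involve at most $Cn_0$ unknowns. The values of the basis vectors at one unknown are found by multiplying along one path of the tree, at cost $C\ell_*r^2$. The data of a leaf are computed directly. This proves (ii).

*Proof of (iii).* The assertion is clear for leaves. The data of any other cube $Q$, and the bases in which they are expressed, are determined by the equations in $Q$ and by the data and bases of the cubes $R\subset5Q$ of the next level. Since $9R\subset9Q$ for these cubes, induction gives (iii). □

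We can now state the algorithm. It maintains an iterate $z$, a barrier parameter $\mu$ and the parameter $t$. To *reset* an index $i$ means to set
$$\bar x_i=x_i,\qquad\bar s_i=s_i,\qquad t_i=t,\qquad w_i=\bar x_i\bar s_i/\mu,\qquad\beta_i=w_i^{-2}-1.$$
After a reset, the current iterate satisfies the $i$-th equation in (2.7) exactly. We keep track of $\bar\Phi=\sum_i(w_i+w_i^{-1})$, and we put $\kappa=10^{-3}$. The parameters $\mu_0=\Lambda^C$ and $\tau_0$ are chosen in Section 4.

**Algorithm 3.3.** *A multilevel method for problem (2.4):*

(1) *Set $\mu=\mu_0$, $\bar x_j=\bar x_{n+j}=(b_j-a_j)/2$, $\bar s_i=\mu/\bar x_i$ and $t_i=\beta_i=0$. Compute the data of all cubes and all entries of $z=z^{(0)}$.*

(2) *Set $t=0$ and reset all indices. Mark all cubes.*

(3) *If $\bar\Phi\le70m$, go to (7). Otherwise recompute the data of the marked cubes.*

(4) *Compute $z^{(0)}$ and $z^{(1)}$ in the basis of $U_{Q_0}$. Increase $t$ by $\lambda=\kappa/(2|z^{(1)}|_*)$ and set $z=z^{(0)}+tz^{(1)}$.*

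(5) *Visit the root. A visit to a cube $Q$ stores the record $z_Q=z|_Q$ in the basis of $U_Q$ and removes the mark of $Q$. It then visits every child $R$ which is marked or satisfies $\big|z|_R-z_R\big|_*>\kappa/\ell_*$.*

(6) *In the visited leaves, reset each index $i$ with $|x_i/\bar x_i-1|>\kappa$ or $|s_i/\bar s_i-1|>\kappa$. Mark every cube $Q$ for which $9Q$ contains the location of such an index. Go to (3).*

(7) *Compute all entries of $z$. If $\mu\le\varepsilon/(200m)$, return $y$ and $\tilde q_j=\min(a_j+x_j,b_j)$. Otherwise halve $\mu$ and go to (2).*

We call one execution of (4)–(6) a *step*, and the work for one value of $\mu$ a *stage*.

**Remark 3.4.** The space $U_{Q_0}$ plays the role of the enriched coarse space in [13]. Part (4) costs $Cr^3$ operations and involves no fine mesh quantity. The whole mesh is traversed only at the beginning and at the end of a stage. Every ancestor of a marked cube is marked, so all marked cubes are visited in (5). An unmarked cube has the same basis and reference values as at its last visit. Hence the test in (5) costs $Cr^2$ operations.

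## 4. Convergence and complexity of the multilevel method

We measure progress by the potential
$$\Phi(z)=\sum_{i=1}^m\Big(\frac{x_is_i}\mu+\frac\mu{x_is_i}\Big).$$
Its decrease controls the $\ell^1$ length of the steps. This length will pay for all the work on the fine levels.

**Lemma 4.1.** *The parameters $\mu_0=\Lambda^C$, $C_1$, $\delta=\Lambda^{-C}$ and $\tau_0=\Lambda^{-C_2}$ can be chosen so that all systems used in Algorithm 3.3 are admissible and the following holds. Whenever (3) is entered,*
$$x,s>0,\qquad\Phi(z)\le150m,\qquad|\mathbf Az-\mathbf f_0-t\mathbf f_1|\le\delta,\tag{4.1}$$
$$|x_i/\bar x_i-1|\le2\kappa,\qquad|s_i/\bar s_i-1|\le2\kappa\qquad\forall i.\tag{4.2}$$
*Moreover, the increment $\Delta z$ in (4), measured with the reference values in force at that time, satisfies*
$$0.48\kappa\le|\Delta z|_{*,1}\le2\big(\Phi(z)-\Phi(z+\Delta z)\big).\tag{4.3}$$
*The exponent in $\delta$ may be taken as large as desired.*

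*Proof.* We argue by induction over the steps and stages.

*Initialization.* Let $\bar q$ be the center of the box. The exact solution of the system in (1) satisfies
$$\big(\nabla^2\mathcal J+\operatorname{diag}(2\mu_0/\bar x_j^2)\big)(q-\bar q)=-\nabla\mathcal J(\bar q).$$
Hence $|q-\bar q|\le\Lambda^C/\mu_0$. We fix $\mu_0=\Lambda^C$ so large that all the ratios $x_i/\bar x_i$ and $s_i/\bar s_i$ lie within $\kappa/2$ of one. For sufficiently small $\tau_0$, the ratios of the computed vector lie within $\kappa$ of one, and $\Phi(z)\le3m$.

*Admissibility.* Throughout the algorithm, $\varepsilon/(400m)\le\mu\le\mu_0$. Suppose that (4.1) holds with $\delta\le1/(2\Lambda)$. By (2.5), the vectors $x$, $y$, $p$ and the differences $s_j-s_{n+j}$ are bounded by $\Lambda^C$. Also, one of $x_j,x_{n+j}$ is at least $1/(4\Lambda)$. Since
$$\mu/(150m)\le x_is_i\le150m\mu,$$
it follows that $x_i^{\pm1},s_i^{\pm1}\le\Lambda^C$.

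The reference values are entries of earlier iterates of the same stage. So they obey the same bounds, and $w_i+w_i^{-1}\le150m$. We show below that $\lambda\le\kappa$. Together with (4.3) for the previous steps, this gives $t\le700m$, including after the next step. These bounds determine $C_1$, and hence $M$, independently of $\delta$.

We take $\tau_0\le\delta/(1000mM)$. By Theorem 3.2(i), the vector computed in (4) then has residual at most $\delta$. A reset does not increase the residual.

*The exact direction.* Suppose that $\bar\Phi>70m$. Let $v=\mathbf A^{-1}\mathbf f_1$, and write its last two blocks as $(\bar x_i\hat x_i)_i$ and $(\bar s_i\hat s_i)_i$. Then $\hat x_i+\hat s_i=\beta_i$, and $v$ solves the homogeneous form of (2.5). With $\dot q=(\bar x_j\hat x_j)_{j\le n}$ this gives
$$\mu\sum_iw_i\hat x_i\hat s_i=\dot q\cdot\nabla^2\mathcal J\,\dot q\ge0.$$
Consequently
$$\sum_iw_i(\hat x_i^2+\hat s_i^2)\le\sum_iw_i\beta_i^2=:\Gamma.\tag{4.4}$$

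Put $g_i=w_i+w_i^{-1}\ge2$ and $I=\{i:g_i\ge4\}$. For $i\notin I$ we have $g_i^2/w_i\le64$. On the other hand, $\sum_Ig_i^2/w_i\ge\sum_Ig_i>66m$. For $i\in I$ we have $w_i\beta_i^2=(g_i^2-4)/w_i\ge\frac34g_i^2/w_i$. Hence $\sum_ig_i^2/w_i\le\frac83\Gamma$. The Cauchy–Schwarz inequality and (4.4) now yield
$$2|v|_{*,1}\le\sum_ig_i(|\hat x_i|+|\hat s_i|)\le3\Gamma.\tag{4.5}$$
Some $g_i$ exceeds $70$. For this index $|\beta_i|>0.99$, and so $|v|_*\ge0.7$.

*The computed step.* The old and the new iterate have residuals at most $\delta$. Thus $\Delta z=\lambda v+e$ with $|e|\le2M\delta$. Also $|z^{(1)}-v|\le M\delta$. We choose $\delta=\Lambda^{-C}$ so small that
$$\lambda\le\kappa,\qquad0.49\kappa\le\lambda|v|_*\le0.51\kappa,\qquad150m\,|e|_{*,1}\le0.01\kappa.$$
Then $0.48\kappa\le|\Delta z|_*\le\kappa$, which gives the first inequality in (4.3).

By (4.2), the ratios $x_i/\bar x_i$ and $s_i/\bar s_i$ stay within $3\kappa$ of one on the segment from $z$ to $z+\Delta z$. In particular, they stay positive. On this segment
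$$\bar x_i\frac{\partial\Phi}{\partial x_i}=w_i\frac{s_i}{\bar s_i}-\frac1{w_i}\Big(\frac{\bar x_i}{x_i}\Big)^2\frac{\bar s_i}{s_i}$$
differs from $w_i-w_i^{-1}=-w_i\beta_i$ by at most $10\kappa g_i$. The same is true of $\bar s_i\,\partial\Phi/\partial s_i$. We integrate along the segment and use (4.5) to get
$$\begin{aligned}\Phi(z+\Delta z)-\Phi(z)&\le-\lambda\Gamma+30\kappa\lambda\Gamma+0.011\kappa\\&\le-0.64\lambda|v|_{*,1}+0.011\kappa\le-\tfrac12|\Delta z|_{*,1}.\end{aligned}$$
The last inequality uses $\lambda|v|_{*,1}\ge0.49\kappa$ and $|e|_{*,1}\le0.01\kappa$. This proves (4.3) and preserves (4.1).

*The reference values.* We claim that after (5), every cube $R$ with parent $Q$ satisfies
$$\big|z_Q|_R-z_R\big|_*\le\kappa/\ell_*.\tag{4.6}$$
If $Q$ was visited, then $R$ was either visited or passed the test. If $Q$ was not visited, then neither cube was marked. In that case both records and the reference values in $R$ are the same as after the preceding execution of (5). In the first step of a stage all cubes are visited. So (4.6) follows by induction.

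For an index in a visited leaf, (6) enforces (4.2). For an index in any other leaf, the ratios in the record of the leaf lie within $\kappa$ of one, because of (6) after its last visit. We sum (4.6) along the path to the root, whose record is $z$, and obtain (4.2).

*Change of stage.* In (7), the bound (4.2) gives $\Phi(z)\le(1-2\kappa)^{-2}\bar\Phi\le75m$. Halving $\mu$ at most doubles $\Phi$. Hence (4.1) and (4.2) hold after (2). □

Now we are ready to prove the main result.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $y^*$ be the optimal state of (2.4). Algorithm 3.3 returns a feasible $\tilde q$ and a function $y\in V_h$ with*
$$\mathcal J(\tilde q)-\min\mathcal J\le\varepsilon,\qquad\|y-y^*\|\le2\sqrt\varepsilon.$$
*The number of operations is at most*
$$C\,n_0N\,(n_0+\log^{2d}\Lambda)^4\log^4\Lambda.\tag{4.7}$$

*Proof.* At termination, $x\cdot s\le75m\mu\le\varepsilon/2$. The system (2.5) holds up to a residual $\delta$. Thus $\tilde q_j-a_j$ and $b_j-\tilde q_j$ differ from $x_j$ and $x_{n+j}$ by at most $\delta$. Likewise, $\partial_j\mathcal J(\tilde q)$ differs from $s_j-s_{n+j}$ by at most $\Lambda^C\delta$. As in (2.6), we get
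$$\mathcal J(\tilde q)-\min\mathcal J\le\varepsilon/2+\Lambda^C\delta\le\varepsilon$$
for sufficiently small $\delta$. As in (2.3), the state of $\tilde q$ lies within $\sqrt{2\varepsilon}$ of $y^*$. It differs from $y$ by at most $\Lambda^C\delta$, which proves the second estimate.

There are at most $C\log\Lambda$ stages. In each of them, (4.1) and (4.3) give
$$\sum_{\text{steps}}|\Delta z|_{*,1}\le300m.\tag{4.8}$$
We charge the work of the stage to this sum.

*Steps.* By (4.3) there are at most $Cm$ steps. In each of them, (4) costs $Cr^3$ operations.

*Resets.* An index is reset in (6) only if it has contributed more than $\kappa$ to (4.8) since its previous reset. So there are at most $Cm$ such resets. Each marks at most $9^d(\ell_*+1)$ cubes. Including (2), there are at most $C(N+m)\ell_*$ recomputations and visits of marked cubes. Each costs $Cr^4\log^2\Lambda$ operations by Theorem 3.2.

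*Other visits.* Suppose that an unmarked cube $R\ne Q_0$ is visited. Its reference values have not changed since its previous visit. Since $|\cdot|_*\le|\cdot|_{*,1}$, the indices in $R$ have contributed more than $\kappa/\ell_*$ to (4.8) in the meantime. The cubes of one level are disjoint. Hence there are at most $Cm\ell_*$ such visits on each level, and $Cm\ell_*^2$ in total. Each costs $Cr^2$ operations.

Finally, (7) costs $CN\ell_*r^2$ operations, and (1) obeys the same bound as a stage. Since $m\le2n_0N$ and $\ell_*\le C\log\Lambda$, we obtain (4.7). □

From now on we write
$$\mathcal L=\log\frac2{\varepsilon h_{\min}}.$$
In statements about (2.1) and its discretizations, constants may also depend on $\|y_d\|$, $u_a$ and $u_b$. They never depend on $\alpha$. Since $N\le Ch_{\min}^{-d}$, Theorem 4.2 with $n_0\le d+1$ gives the following result.

**Corollary 4.3.** *Let (2.1) be discretized with mass lumped controls and $0\le\alpha\le1$, or with piecewise constant controls and $h^4\le\alpha\le1$. Then a feasible control whose discrete cost is within $\varepsilon$ of the minimum can be computed with $CN\mathcal L^{8d+4}$ operations.*

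Exchanging the roles of state and adjoint state gives a result for state constraints.

**Corollary 4.4.** *Let $0<\alpha\le1$ and $\gamma_\nu=\int_\Omega\phi_\nu\,dx$. Consider*
$$\min_{u\in L^2(\Omega)}\ \frac12\sum_\nu\gamma_\nu\big(S_hu(\nu)-y_\nu^d\big)^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad y_\nu^a\le S_hu(\nu)\le y_\nu^b$$
*at the interior vertices, where $y_\nu^a<y_\nu^b$. Let $\Lambda\ge3$ bound $\alpha^{-1}$, $\varepsilon^{-1}$, $h_{\min}^{-1}$ and the moduli of $y^d_\nu,y^a_\nu,y^b_\nu$. Then the solution can be computed with $L^2$-error at most $\varepsilon$ in $CN\log^{8d+4}\Lambda$ operations.*

*Proof.* The solution $u$ lies in $V_h$. With $\hat y=S_hu$, the optimality conditions read
$$a(u,v)=\sum_\nu(q_\nu^1+q_\nu^2+q_\nu^3)v(\nu)\qquad\forall v\in V_h.$$
Here $q_\nu^1=-\gamma_\nu(\hat y(\nu)-y_\nu^d)/\alpha$. The multiplier $q_\nu^2\le0$ vanishes unless $\hat y(\nu)=y_\nu^b$, and $q_\nu^3\ge0$ vanishes unless $\hat y(\nu)=y_\nu^a$. Since $|\hat y(\nu)|\le\Lambda$ and $q^2_\nu q^3_\nu=0$, all these numbers are bounded by some $B=\Lambda^C$.

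Now take (2.4) with $f=y_d=0$ and three controls at each interior vertex. Their parameters $(\alpha_j,c_j,[a_j,b_j])$ are
$$(\alpha/\gamma_\nu,\,-y_\nu^d,\,[-B,B]),\qquad(0,\,-y_\nu^b,\,[-B,0]),\qquad(0,\,-y_\nu^a,\,[0,B]).$$
The numbers $q_\nu^k$ satisfy the optimality conditions of this problem, with state $u$ and adjoint state $\hat y$. We apply Theorem 4.2 with tolerance $\varepsilon^2/4$. □

## 5. Application to the variational discretization

Problem (2.2) has infinitely many controls, and its active set may cut through the elements. We reduce it to logarithmically many problems of the form (2.4). Call $u\in U_{ad}$ *simple* if on each element $u=P(\pi)$, where $\pi$ is affine and $P$ is the projection onto $[u_a,u_b]$.

**Lemma 5.1.** *There is $\vartheta\in(0,1)$, depending only on $d$, with the following property. For every simple $u$ and every integer $K\ge1$, one can construct disjoint polytopes $\mathcal M_j$, at most $CK^d$ in each element, with $|\mathcal M_j|\ge2^{-CK}h_{\min}^d$ and with $u$ affine on each of them. The construction takes $CK^dN$ operations. Some $u'\in U_{ad}\cap(u+\operatorname{span}\{\mathbf 1_{\mathcal M_j}\})$ satisfies*
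$$J_h(u')-J_h(u_h)\le(1-\vartheta)\big(J_h(u)-J_h(u_h)\big)+C2^{-K/2}.\tag{5.1}$$

*Proof.* We split each element $T$ into a bounded number of simplices $\Sigma$ on which $u$ is affine, and discard those with $|\Sigma|<2^{-K}|T|$. On each remaining $\Sigma$ we parametrize the barycentric coordinates by $(t_1,\dots,t_d)\in(0,1)^d$:
$$\lambda_i=t_1\cdots t_i(1-t_{i+1})\quad(0\le i<d),\qquad\lambda_d=t_1\cdots t_d.$$
Then
$$\frac{t_k}{1-t_k}=\frac{\lambda_k+\dots+\lambda_d}{\lambda_{k-1}}.\tag{5.2}$$

Consider the tensor grid on which each quotient (5.2) takes the values $2^{-K},2^{-K+1},\dots,2^K$. Let $\xi_j\in\Sigma$ be the images of its nodes, and let $\Sigma'$ be the image of the box which it covers. Outside $\Sigma'$ some $\lambda_i$ is below $2^{-K}$, so that $|\Sigma\setminus\Sigma'|\le C2^{-K}|\Sigma|$.

Let $\theta_j\ge0$ be the multilinear hat functions of this grid, transported to $\Sigma'$ and extended by zero. An affine function $g$ on $\Sigma$ is affine in each $t_k$ separately. Therefore
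$$\sum_jg(\xi_j)\theta_j=g\quad\text{on }\Sigma'.\tag{5.3}$$

We define the Macbeath regions
$$\mathcal M_j=\big\{\xi:\ |\lambda_i(\xi)-\lambda_i(\xi_j)|\le\tfrac1{10}\lambda_i(\xi_j),\ 0\le i\le d\big\}\subset\Sigma.$$
Each of them is symmetric about $\xi_j$, which is thus its barycenter. On $\mathcal M_j$, the quotients (5.2) differ from their values at $\xi_j$ by a factor of at most $11/9<\sqrt2$. So the regions are disjoint. The lower bound on their volume follows from $\lambda_i(\xi_j)\ge2^{-(K+1)d}$.

On $\operatorname{supp}\theta_j$, each $t_k$ and each $1-t_k$ is within a factor two of its value at the node. Hence $\lambda_i\le2^d\lambda_i(\xi_j)$ there, and $\operatorname{supp}\theta_j\subset\xi_j+10\cdot2^d(\mathcal M_j-\xi_j)$. With $C_3=(10\cdot2^d)^d$ we obtain
$$\int_\Sigma\theta_j\le C_3|\mathcal M_j|,\qquad\sup_{\operatorname{supp}\theta_j}g\le2^{d+1}\inf_{\mathcal M_j}g\tag{5.4}$$
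for every affine $g$ which is nonnegative on $\Sigma$.

Let $e=u_h-u$ on the union of the sets $\Sigma'$, and $e=0$ elsewhere. Then $J_h(u+e)\le J_h(u_h)+C2^{-K/2}$. We put
$$\tilde e=\sum_j\frac{(e,\theta_j)}{|\mathcal M_j|}\mathbf 1_{\mathcal M_j},\qquad\vartheta=\frac1{2^{d+1}C_3},\qquad u'=u+\vartheta\tilde e.$$
Applying (5.4) to $g=u_b-u$ and to $g=u-u_a$ shows that $u'\in U_{ad}$.

By (5.3), $e$ and $\tilde e$ have the same integrals against affine functions on each $\Sigma$. Hence $S_h\tilde e=S_he$ and $J_h'(u)\tilde e=J_h'(u)e$. The Cauchy–Schwarz inequality and (5.4) give $\|\tilde e\|^2\le C_3\|e\|^2$. Since $\vartheta C_3\le1$, we conclude that
$$\begin{aligned}J_h(u')-J_h(u)&=\vartheta J_h'(u)e+\frac{\vartheta^2}2\big(\|S_he\|^2+\alpha\|\tilde e\|^2\big)\\&\le\vartheta\big(J_h(u+e)-J_h(u)\big).\end{aligned}$$
This proves (5.1). □

**Theorem 5.2.** *With $CN\mathcal L^{9d+5}$ operations one can compute a simple control $\tilde u\in U_{ad}$ such that*
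$$J_h(\tilde u)-J_h(u_h)\le\begin{cases}\varepsilon&\text{if }h^4\le\alpha\le1,\\\varepsilon+Ch^4&\text{if }0\le\alpha<h^4.\end{cases}$$

*Proof.* Replacing $\alpha<h^4$ by $h^4$ changes $J_h$ on $U_{ad}$ by at most $Ch^4$. So we may assume $\alpha\ge h^4$. Let $\eta=2^{-K}$. Starting from $u=u_a$, we repeat the following two operations.

*Correction.* We minimize $J_h$ over the admissible controls of the form $u+\sum_jq_j\mathbf 1_{\mathcal M_j}/|\mathcal M_j|$. Up to an additive constant, this is problem (2.4) with $f=u$ and
$$\alpha_j=\frac\alpha{|\mathcal M_j|},\qquad c_j=\alpha u(\xi_j),\qquad a_j=-|\mathcal M_j|\inf_{\mathcal M_j}(u-u_a),\qquad b_j=|\mathcal M_j|\inf_{\mathcal M_j}(u_b-u).$$
The regions are disjoint, so Assumption 2.1 holds with $C_0=1$. Moreover, $b_j-a_j\ge0.9|\mathcal M_j|(u_b-u_a)$. Theorem 4.2 with tolerance $\eta$ yields a control $u'$ which satisfies (5.1), with a larger constant $C$.

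*Simplification.* Let $\Psi'=P$, and let $\Pi_T$ be the $L^2(T)$-projection onto affine functions. On each element let $\pi$ minimize
$$\frac\eta2\|\pi\|_T^2+\int_T\Psi(\pi)\,dx-(u',\pi)_T\tag{5.5}$$
over the affine functions, and put $v=P(\pi)$. Then $\eta\pi=\Pi_T(u'-v)$. The projection inequality $(v-\pi,u'-v)_T\ge0$ gives
$$\tfrac12\|u'\|_T^2-\tfrac12\|v\|_T^2\ge(v,u'-v)_T\ge\eta\|\pi\|_T^2=\eta^{-1}\|\Pi_T(u'-v)\|_T^2.$$
Thus $\|v\|_T\le\|u'\|_T$ and $\|\Pi_T(u'-v)\|_T^2\le C\eta|T|$. Since $S_h$ depends only on the elementwise projections, we get $J_h(v)\le J_h(u')+C\sqrt\eta$.

The function (5.5) has $d+1$ variables. It is $\eta$-strongly convex, and its gradient is $(1+\eta)$-Lipschitz. Its minimizer satisfies $\|\pi\|_T^2\le C|T|/\eta$. Once $\Pi_Tu'$ is known, its value and gradient cost $O(1)$ operations. The ellipsoid method [14] therefore finds $\pi$ with $L^2(T)$-error $\eta|T|^{1/2}$ in $CK$ operations. The resulting simple control is the next $u$.

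One round multiplies $J_h(u)-J_h(u_h)$ by at most $1-\vartheta$ and adds at most $C2^{-K/2}$. With a suitable $K\le C\mathcal L$, the error is at most $\varepsilon$ after $C\mathcal L$ rounds. In each round $n_0\le C\mathcal L^d$ and $\log\Lambda\le C\mathcal L$. So (4.7) bounds the cost of a round by $CN\mathcal L^{9d+4}$. □

In particular, the usual a priori accuracy is reached at nearly linear cost for every value of $\alpha$.

**Corollary 5.3.** *Let $\Omega$ be convex, let $0\le\alpha\le1$, and let $u$ solve (2.1). With $CN\log^{9d+5}(2/h_{\min})$ operations one can compute $\tilde u\in U_{ad}$ such that*
$$\|S(u-\tilde u)\|^2+\alpha\|u-\tilde u\|^2\le\frac{Ch^4}{\alpha+h^2},$$
*where $C$ may also depend on $\Omega$.*

*Proof.* On a convex domain, $\|(S-S_h)g\|\le Ch^2\|g\|$. Let $e=u-u_h$. Adding the variational inequalities for $u$ and $u_h$, as in [16], gives
$$\|S_he\|^2+\alpha\|e\|^2\le\big(S_h(S_hu-y_d)-S(Su-y_d),e\big)\le Ch^2\|e\|.$$
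Hence $\alpha\|e\|\le Ch^2$. Also $\|e\|\le C$, so the right side is at most $Ch^4/(\alpha+h^2)$. We apply Theorem 5.2 with $\varepsilon=h^4$, and then use (2.3) and the triangle inequality. □

**Remark 5.4.** The restriction $\alpha\ge h^4$ enters only through Assumption 2.1, which is used for the last term of (3.5). We do not know whether the piecewise constant and variational discretizations can be solved to arbitrary accuracy in nearly linear time for smaller $\alpha$. Our proof also does not cover control and state constraints imposed at the same time.
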